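# The Audit Cost of Repeated-Game Security for Verifiable Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restaking-based inference protocols deter model substitution by auditing some responses and slashing the provider's stake. We determine how much auditing this requires. We consider a risk-neutral provider that can leave and re-register for free and bears no cost for locked funds. Actions, tests and outcomes are finite, with known and possibly noisy laws. The provider posts stake $S$, and an expected amount $b$ of each reward is deferred. The relevant quantity is a Kullback–Leibler exponent $D$, which compares honest service with a deviation that saves exactly $b$ per query. Suppose $0<D<\infty$. Every secure public mechanism that keeps an honest provider for $T$ queries with probability $p$ has expected audit cost at least $p\ln(1+bT/S)/D-O(1)$. For every stake above a constant, we match this bound up to an additive constant, at all horizons at once. Our mechanism multiplies the slashable balance by a likelihood ratio after each audit, and audits at a rate inversely proportional to that balance. Honesty is then optimal after every history and at every discount factor, against all adaptive, exit and Sybil strategies. An honest provider is ejected with probability exponentially small in $S$. We also prove that every secure public mechanism that is optimal up to an additive constant at all horizons uses the same multiplicative update asymptotically, along honest play without ejection.

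## 1 Introduction

Economic verification replaces a proof for every response with an occasional re-execution and a financial penalty. Its advantage depends on how rarely the protocol can afford to re-execute. Shang, Yu and Chen [1] showed that the usual one-round calculation of this rate fails under proportional slashing: each penalty shrinks the stake, while cheating keeps paying. They proposed history-dependent challenges, reputation and vesting as a remedy.

Their guarantee is stated for stationary deviations, error-free audits and sufficiently patient providers, and their mechanism audits a fixed fraction of honest queries forever. They leave general deviations and repeated respawning open, and they minimize the audit budget numerically within their own parametric family. The underlying design question is broader: over all ways to audit, pay and slash, what is the least auditing that keeps a provider honest?

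We answer this question for public mechanisms, in the finite, risk-neutral model with free re-entry described in Section 3. Take first one substitute model, which saves $\Delta$ per query. Let an audit have outcome law $P$ under honest service and $Q\ne P$ under substitution, and let $0<b<\Delta$. The optimal expected number of audits over $T$ queries is

$$
\frac{p\,\ln(1+bT/S)}{D}+O(1),\qquad D=\mathrm{KL}\Big(P\,\Big\|\,\big(1-\tfrac b\Delta\big)P+\tfrac b\Delta Q\Big).\tag{1}
$$

Here $S$ exceeds a constant, and $p\ge1-e^{-\Omega(S)}$ is the probability with which our mechanism keeps an honest provider. The second argument of the divergence describes a provider that cheats just often enough to make up for the deferred reward. The general exponent allows many substitutes, tests of different costs, and a free risk signal. For $0<D<\infty$, our contributions are as follows.

- **A lower bound.** It holds for every secure public mechanism, even one that knows $T$ (Theorem 1). If $b$ is smaller than the saving of every deviation, sealed and retrospective audits gain at most an additive $O(\ln\ln T)$ (Theorem 2).
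- **A matching mechanism.** Likelihood-ratio staking meets the bound up to a constant independent of $S$ and $T$. It is exactly incentive compatible against all strategies, with no patience threshold (Theorem 3).
- **Uniqueness.** A secure public mechanism that stays within a constant of the bound at all horizons must asymptotically multiply an honest provider's balance by the same likelihood ratios (Theorem 4). With noisy audits, optimality thus forces proportional slashing, the rule responsible for the gap in [1], together with proportional rewards.
- **A benefit of restaking.** Separately staked services pay the sum of their leading audit coefficients. With one shared stake they pay at most the largest (Corollary 2).

## 2 Background and Related Work

The closest construction is the earnings-as-collateral scheme of Lin and Zhang [2]. They audit in inverse proportion to pending earnings, confiscate everything on a failed audit, and obtain a logarithmic cold-start cost. We use both the accumulating collateral and the inverse audit rate. In their scheme, a false-flag rate $f$ and a detection rate $d$ cost an honest worker at least $\Delta f/d$ per job, and the worker loses all collateral after $1/f$ audits on average. They give no lower bound over mechanisms and leave the full repeated-game analysis open. Our mechanism has logarithmic lifetime cost for every $f<d$. With exact audits and $b<\Delta$, it also lowers the forfeiture coefficient $\Delta/b$ to the optimal $1/\ln\frac{\Delta}{\Delta-b}$.

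Qazi [3] characterizes compliance for reputation ladders with binary outcomes and a constant audit rate. Velasevic, Saig and Mazumdar [4] show that likelihood-ratio thresholds minimize the largest payment when a client may stop at any time. Their signal is observed at every step, so there is no audit cost to minimize. Logarithmic audit counts also arise in allocation without money [5].

Several ingredients are classical: deferred pay [6], rewards for passing an audit [7], cheap identities [8], continuation values [9], the duality between detection and enforcement [10], and costly monitoring in dynamic contracts [11]. Multiplying wealth by a likelihood ratio is Kelly betting [12]. Choosing that ratio by information projection comes from the theory of e-values [13, 14], which Bates et al. [15] used as contracts that make false claims unprofitable. Our exponent has the form of Chernoff's exponent for sequential experiments [16], and Theorem 2 uses the change-of-measure method familiar from [17]. What we add is that the statistical cost of rejecting a break-even deviation already pays for deterring every deviation, including a single cheated query.

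## 3 Model and Definitions

### 3.1 The Stage Game

Each round consists of one query. The provider privately chooses an action $a$ from a finite set and saves $\Delta_a\in\mathbb R$. The honest action $\mathsf H$ has $\Delta_{\mathsf H}=0$. An action may be a plan, such as using a small model only on easy prompts.

The protocol sees a free signal $z\sim\mu_a$. It may then run one test $j$, at cost $k_j>0$, and observe $y\sim Q_a(\cdot\mid z,j)$. A bundle of checks counts as one test. All these sets are finite, the laws are known, and rounds are independent given the actions. Write $P_{z,j}=Q_{\mathsf H}(\cdot\mid z,j)$. We call these data the *audit technology*.

### 3.2 The Repeated Game

The provider opens an account by posting $S>0$. It receives $r-b$ irrevocably for each response, where $r\ge b\ge0$. Either side may close the account after any round.

Let $W_t\ge0$ be everything else the provider receives if the account closes after round $t$, with $W_0=S$. This *balance* includes the stake refund and all deferred rewards, whether or not they have already been released. A provider that serves $\nu$ queries earns

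$$
U=\sum_{t\le\nu}(r-b+\Delta_{a_t})+W_\nu-S .
$$

The provider is risk-neutral. Locked funds carry no cost, and registration requires only the stake.

A mechanism is *public* if it tests a query in the round in which that query is served, and publishes its coins and outcomes at the end of that round. Test probabilities, balances and ejection may depend arbitrarily on the public history $h_t$. This allows any challenge schedule, reputation system or rule for releasing stake.

For an honest provider that never leaves voluntarily, let $\tau\in\{1,2,\dots,\infty\}$ be the round after which it is ejected. Let $K_T$ be the audit cost of its first $T$ rounds, and set

$$
p_T=\mathbb P(\tau\ge T),\qquad L=\ln(1+bT/S).
$$

Probabilities refer to honest play unless another strategy is named.

### 3.3 Incentive Compatibility Notions

**Definition 1 (Security).** A mechanism is *$T$-secure* if:

- **(S1)** every strategy that leaves by round $T$ satisfies $\mathbb EU\le r\,\mathbb E\nu$;
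- **(S2)** equality holds for the honest strategy that stays until round $T$ unless ejected.

It is *secure* if it is $T$-secure for every $T$.

Repeating a strategy under fresh identities earns $\mathbb EU/\mathbb E\nu$ per query in the long run. The definition says that honesty maximizes this rate, and that the maximum is $r$. Our lower bound needs only this ex ante condition. Our mechanism also satisfies the subgame-perfect requirement that honesty be optimal after every history.

### 3.4 The Audit Exponent

For weights $u=(u_a)_{a\ne\mathsf H}$ and a quantity $f_a$ indexed by actions, write $f_u=f_{\mathsf H}+\sum_a u_a(f_a-f_{\mathsf H})$. Define

$$
\mathcal U(b)=\{u\ge0:\ \Delta_u=b,\ \mu_u=\mu_{\mathsf H}\},
$$

$$
Q^u_{z,j}(y)=P_{z,j}(y)+\sum_a u_a\Big(\frac{\mu_a(z)}{\mu_{\mathsf H}(z)}Q_a(y\mid z,j)-P_{z,j}(y)\Big).
$$

Pairs $(z,j)$ always range over $\mu_{\mathsf H}(z)>0$. Weights in $\mathcal U(b)$ vanish on actions that can produce any other signal.

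If $\sum_a u_a\le1$, then $u\in\mathcal U(b)$ is a mixed action that saves $b$ and is invisible to the free signal. Its test outcomes have law $Q^u_{z,j}$. We also allow $\sum_a u_a>1$, since incentive constraints can be added with arbitrary nonnegative weights.

**Definition 2 (Audit Exponent).** For $b>0$,

$$
D=D(b)=\inf_{u\in\mathcal U(b)}\ \max_{z,j}\ \frac{\mathrm{KL}(P_{z,j}\,\|\,Q^u_{z,j})}{k_j}.\tag{2}
$$

A divergence is infinite if $Q^u_{z,j}(y)\le0<P_{z,j}(y)$ for some $y$, and $\inf\emptyset=\infty$.

When the divergence is finite, $Q^u_{z,j}$ is a probability vector: it sums to one, and it is nonnegative wherever $P_{z,j}$ vanishes. A finite infimum is attained. Indeed, the image of $\mathcal U(b)$ under $u\mapsto Q^u$ is a polyhedron, its intersection with the product of simplices is compact, and the objective is lower semicontinuous. Scaling $u$ down shows, by convexity, that $D(b)$ is nondecreasing.

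Unless stated otherwise, **we assume $b>0$ and $0<D<\infty$.** Appendix A treats the two extreme values of $D$. Constants depend only on the technology and $b$.

Fix a minimizer $u^*$, put $Q^*=Q^{u^*}$, and define

$$
\ell_{z,j}(y)=P_{z,j}(y)/Q^*_{z,j}(y),
$$

with value $0$ when $P_{z,j}(y)=0$. Let $\ell_t$ be the ratio observed in round $t$, with $\ell_t=1$ if no test is run.

The objective in (2) is finite and Lipschitz near $u^*$ along the ray through $u^*$. Since $D>0$, there is $\gamma\in(0,1]$ such that

$$
\mathrm{KL}\big(P_{z,j}\,\|\,Q^{(1+\varepsilon)u^*}_{z,j}\big)\le D(1+\varepsilon/\gamma)\,k_j
\qquad\text{for all }z,j\text{ and }0\le\varepsilon\le\gamma.\tag{3}
$$

## 4 The Audit Lower Bound

### 4.1 A Break-Even Deviation

The value of an honest provider's account grows by $b$ per round in expectation. Under a deviation that already saves $b$, it cannot grow at all. Growth in value must therefore be backed by evidence against that deviation. The next two lemmas make this precise.

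Write $\mathbb E_a$ for expectation over the next round under action $a$, given $h_t$. Write $\bar k_t$ for that round's expected audit cost under $\mathsf H$.

**Lemma 1 (Continuation Values).** *A $T$-secure public mechanism has functions $V_t(h_t)\ge W_t$, with $V_0=S$, such that almost surely on $\{t<\tau\wedge T\}$,*

$$
\mathbb E_{\mathsf H}V_{t+1}=V_t+b,\qquad \mathbb E_aV_{t+1}\le V_t+b-\Delta_a\quad\text{for all }a.\tag{4}
$$

*If the mechanism is secure, then $V_{t\wedge\tau}=W_{t\wedge\tau}$ almost surely.*

*Proof.* Set $V_t=W_t$ at time $T$ and upon ejection. Otherwise set

$$
V_t=\max\Big\{W_t,\ \max_a\big(\Delta_a-b+\mathbb E_aV_{t+1}\big)\Big\}.
$$

The strategy that follows the maximizing choices has $\mathbb E[U-r\nu]=V_0-S$. Hence (S1) and $W_0=S$ give $V_0=S$. The inequalities in (4) hold by definition.

Under honest play, $V_{t\wedge\tau}-b(t\wedge\tau)$ is therefore a supermartingale starting at $S$. By (S2) its expectation at time $T$ is $S$, so it is a martingale. This gives the equality in (4).

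For a secure mechanism, $W_{t\wedge\tau}-b(t\wedge\tau)$ also has expectation $S$ at every $t$. Since $V\ge W$, the two agree almost surely. ∎

**Lemma 2 (Growth Requires Evidence).** *Let $X_t=V_t+S$ and $0\le\varepsilon\le\gamma$. At a history where (4) holds, $X_t-\varepsilon b\ge S$ and*

$$
\mathbb E_{\mathsf H}\ln X_{t+1}\le\ln(X_t-\varepsilon b)+D(1+\varepsilon/\gamma)\,\bar k_t .\tag{5}
$$

*Moreover, $\mathbb E_{\mathsf H}[X_{t+1}/\ell_{t+1}]\le X_t$.*

*Proof.* Put $u=(1+\varepsilon)u^*$ and $\widetilde{\mathbb E}=\mathbb E_{\mathsf H}+\sum_a u_a(\mathbb E_a-\mathbb E_{\mathsf H})$. This is expectation under a probability law: draw $z\sim\mu_{\mathsf H}$, let the mechanism toss its coins and choose its test, and draw $y\sim Q^u_{z,j}$. By (4),

$$
S\le\widetilde{\mathbb E}X_{t+1}\le X_t+b-\Delta_u=X_t-\varepsilon b .
$$

Let $Z=Q^u_{z,j}(y)/P_{z,j}(y)$, with $Z=1$ if there is no test. Then $\mathbb E_{\mathsf H}[ZX_{t+1}]\le\widetilde{\mathbb E}X_{t+1}$. At $\varepsilon=0$ this is the last claim. In general, Jensen's inequality gives

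$$
\mathbb E_{\mathsf H}\ln X_{t+1}\le\ln\mathbb E_{\mathsf H}[ZX_{t+1}]+\mathbb E_{\mathsf H}\ln(1/Z),
$$

and (3) bounds the final term. ∎

### 4.2 The Main Lower Bound

A mechanism might try to escape Lemma 2 by keeping the account's value small. To exclude this, we use a potential that also counts the remaining queries.

**Theorem 1 (Audit Lower Bound).** *Let $0<D<\infty$. For all $S>0$ and $T\ge1$, every $T$-secure public mechanism satisfies*

$$
D\,\mathbb EK_T\ \ge\ p_T\ln(1+bT/S)-\ln(4/\gamma).
$$

*Proof.* Put $c=\gamma b$ and

$$
\Phi_t=\ln\Big(1+\frac{c(T-t)}{X_t}\Big).
$$

Let $\sigma$ be the first $t$ with $t=\tau$ or $X_t>c(T-t)$. Since $X_T\ge S$, we have $\sigma\le T$. We claim that

$$
\mathbb E_{\mathsf H}\Phi_{t+1}\ge\Phi_t-D\bar k_t\qquad\text{on }\{t<\sigma\}.\tag{6}
$$

Write $n=T-t$ and choose $\varepsilon=X_t/(bn)$, which is at most $\gamma$. Then $X_t-\varepsilon b=X_t(n-1)/n$. By Lemma 2 this is positive, so $n\ge2$.

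The function $\varphi(v)=\ln(1+c(n-1)e^{-v})$ is convex, and $\Phi_{t+1}=\varphi(\ln X_{t+1})$. At $v_0=\ln(X_t-\varepsilon b)$ we have $c(n-1)e^{-v_0}=cn/X_t=\gamma/\varepsilon$. Hence

$$
\varphi(v_0)=\Phi_t,\qquad \varphi'(v_0)=-\frac1{1+\varepsilon/\gamma}.
$$

The tangent at $v_0$ and (5) now give

$$
\mathbb E_{\mathsf H}\Phi_{t+1}\ge\Phi_t-\frac{\mathbb E_{\mathsf H}\ln X_{t+1}-v_0}{1+\varepsilon/\gamma}\ge\Phi_t-D\bar k_t,
$$

which proves (6). Summing yields $D\,\mathbb EK_T\ge\Phi_0-\mathbb E\Phi_\sigma$.

Let $L'=\ln(1+cT/S)$, so that $L'\ge L+\ln\gamma$. Since $X_0=2S$, we have $\Phi_0\ge L'-\ln2$. We always have $\Phi_\sigma\le L'$, and on $\{\tau\ge T\}$ we have $\Phi_\sigma\le\ln2$. Therefore

$$
\Phi_0-\mathbb E\Phi_\sigma\ge p_TL'-2\ln2\ge p_TL-\ln(4/\gamma).\tag{7}
$$

This completes the proof. ∎

### 4.3 Sealed and Retrospective Audits

A *general* mechanism may keep its coins and outcomes secret. It may also test any earlier query at any later time, even after the account closes. Each query is tested at most once. Here $K_T$ counts all tests run on an honest provider that leaves after round $T$ unless ejected sooner.

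**Theorem 2 (General Mechanisms).** *Let $0<D<\infty$, and suppose some minimizer has $\sum_a u^*_a<1$. This holds, for example, if $b<\Delta_a$ for all $a\ne\mathsf H$. Every general mechanism satisfying (S1) has*

$$
D\,\mathbb EK_T\ge p_TL-\ln(1+L)-O(1).
$$

*Proof.* We may assume $bT\ge S$, since otherwise $L<\ln2$. Decrease $\gamma$ so that $(1+\gamma)\sum_a u_a^*\le1$; this preserves (3). Set $\varepsilon=\gamma/(1+L)$.

Consider the provider that independently plays the mixed action $u=(1+\varepsilon)u^*$ until round $T$ or ejection. By (S1) and $W\ge0$, it has $\varepsilon b\,\mathbb E\nu\le S$. So it serves $T$ queries with probability $q\le S/(\varepsilon bT)$.

Compare the mechanism's complete view under honest play and under this strategy. Coins and free signals have the same laws. Given everything seen so far, a test of a previously untested query has law $P_{z,j}$ in one case and $Q^u_{z,j}$ in the other. The chain rule, (3), and data processing for the event $\{\nu=T\}$ give

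$$
\begin{aligned}
D(1+\varepsilon/\gamma)\,\mathbb EK_T&\ge p_T\ln(\varepsilon bT/S)-\ln2\\
&\ge p_TL-\ln(1+L)-\ln(4/\gamma).
\end{aligned}
$$

The last expression is at most $L$. Dividing it by $1+\varepsilon/\gamma=(2+L)/(1+L)$ therefore lowers it by at most $1$. ∎

The same argument shows why part of the reward has to be deferred.

**Proposition 1 (No Deferral).** *Let $b=0$, and suppose some action has $\Delta_a>0$ and $\mu_a=\mu_{\mathsf H}$. If $T\ge8S/\Delta_a$, every general mechanism satisfying (S1) and $p_T\ge3/4$ runs at least $\Delta_aT/(16S)$ tests in expectation.*

*Proof.* Play $a$ independently with probability $\rho=4S/(\Delta_aT)\le1/2$. As above, $q\le1/4$, so the divergence between the two views is at least $\frac12\ln3>\frac12$. Each test contributes at most $-\ln(1-\rho)\le2\rho$. Hence at least $1/(4\rho)$ tests are needed in expectation. ∎

## 5 Mechanism Design for Optimal Auditing

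### 5.1 Design Goals

To match Lemma 2, each unit of audit cost must raise the logarithm of the balance by $D$ in expectation. This suggests multiplying the balance by $\ell_t$. That ratio, however, is tuned to one deviation. The following lemma supplies audit weights and a payment on the free signal that deter all deviations, while using only tests that attain the exponent.

**Lemma 3 (Audit Weights).** *There are numbers $\kappa_{z,j}\ge0$ and a function $g$ of the free signal, with $\sum_z\mu_{\mathsf H}(z)g(z)=0$, such that*

$$
m_a=\sum_z\mu_a(z)g(z)+\sum_{z,j}\mu_a(z)\kappa_{z,j}\sum_yQ_a(y\mid z,j)\big(\ell_{z,j}(y)-1\big)
$$

*satisfies $m_{\mathsf H}=b$ and $m_a\le b-\Delta_a$ for all $a$. Moreover, $\kappa_{z,j}>0$ only if $\mathrm{KL}(P_{z,j}\|Q^*_{z,j})=Dk_j$.*

*Proof.* Define

$$
f_{z,j}(u)=\sum_{y:P_{z,j}(y)>0}P_{z,j}(y)\ln\frac{P_{z,j}(y)}{Q^u_{z,j}(y)}+\sum_yQ^u_{z,j}(y)-1 .
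$$

This function is convex and differentiable on the open set where the logarithms are defined. It equals the divergence on $\mathcal U(b)$. Thus $(u^*,D)$ minimizes $d$ subject to $f_{z,j}(u)\le dk_j$ and the affine constraints $u\in\mathcal U(b)$.

The nonlinear constraints are strict at $(u^*,D+1)$, so Karush–Kuhn–Tucker multipliers exist [18, §28]. Write the Lagrangian on $u\ge0$ as

$$
d+\sum_{z,j}w_{z,j}\big(f_{z,j}(u)-dk_j\big)+\lambda(b-\Delta_u)-\sum_z\hat g(z)\big(\mu_u(z)-\mu_{\mathsf H}(z)\big).
$$

Here $w\ge0$ is supported on tight constraints. Stationarity in $d$ gives $\sum w_{z,j}k_j=1$. Adding a constant to $\hat g$ changes nothing, so we take its $\mu_{\mathsf H}$-mean to be zero.

Let $\hat m_a$ be the expression for $m_a$ with $\hat g$ in place of $g$ and $w_{z,j}/\mu_{\mathsf H}(z)$ in place of $\kappa_{z,j}$. We have

$$
\frac{\partial f_{z,j}}{\partial u_a}(u^*)=\sum_y\big(1-\ell_{z,j}(y)\big)\Big(\frac{\mu_a(z)}{\mu_{\mathsf H}(z)}Q_a(y\mid z,j)-P_{z,j}(y)\Big).
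$$

The first-order condition in $u_a$ is therefore

$$
\hat m_{\mathsf H}-\hat m_a\ge\lambda\Delta_a,\qquad\text{with equality if }u_a^*>0.\tag{8}
$$

Multiplying by $u_a^*$ and summing gives $\hat m_{\mathsf H}-\hat m_{u^*}=\lambda b$. Since $\mu_{u^*}=\mu_{\mathsf H}$,

$$
\hat m_{u^*}=\sum_{z,j}w_{z,j}\sum_yQ^*_{z,j}(y)\big(\ell_{z,j}(y)-1\big)=0 .
$$

Using $x-1\ge\ln x$, we obtain

$$
\lambda b=\hat m_{\mathsf H}\ge\sum_{z,j}w_{z,j}\,\mathrm{KL}(P_{z,j}\|Q^*_{z,j})=D>0 .
$$

So $\lambda>0$. Set $g=\hat g/\lambda$ and $\kappa_{z,j}=w_{z,j}/(\lambda\mu_{\mathsf H}(z))$. The claims follow from (8). ∎

### 5.2 Likelihood-Ratio Staking

We first fix a floor for the slashable balance. Let $G=\max_z|g(z)|$ and $\bar\kappa=\max_z\sum_j\kappa_{z,j}$. Let $\ell_-$ be the minimum of $1$ and all positive values of the ratios $\ell_{z,j}$.

Because $m_{\mathsf H}=b>0$, there is a triple $(z_+,j_+,y_+)$ with $\kappa_{z_+,j_+}>0$ and ratio $\ell_+>1$. Define

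$$
\eta=\sum_{z,j}\mu_{\mathsf H}(z)\kappa_{z,j}\Big(1-\sum_y\sqrt{P_{z,j}(y)Q^*_{z,j}(y)}\Big)>0,\qquad C_1=\frac{G\bar\kappa+G^2}{\ell_-^3},
$$

$$
F=\max\Big\{\bar\kappa,\ \frac{2G}{\ell_-},\ \frac{2G}{\ell_+-1},\ \frac{2C_1}{\eta}\Big\}.
$$

If the free signal takes only one value, then $g=0$ and $F=\bar\kappa$.

**Complete protocol.** Let $S\ge8F$. The balance $W_t=B_t+R_t$ consists of an active part and a reserve, with $B_0=R_0=S/2$. Round $t$ proceeds as follows.

1. After seeing $z_t$, run test $j$ with probability $\kappa_{z_t,j}/B_{t-1}$. Run no test if $\mu_{\mathsf H}(z_t)=0$.
2. Compute $\widetilde B_t=\ell_tB_{t-1}+g(z_t)$.
3. Set $B_t=\max\{\widetilde B_t,F\}$, and take any shortfall from the reserve. Call a positive transfer a *refill*.
4. If $R_t<2F$, eject the provider and return $W_t$.

The provider may leave with $W_t$ after any round. The test probabilities sum to at most one because $B_{t-1}\ge\bar\kappa$. A refill is at most $F+G\le2F$, so the reserve never becomes negative.

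## 6 Equilibrium Analysis

### 6.1 Main Theorem

Allow the provider to open and close any number of accounts, and to choose which one serves each query. As in [1], changes in stake count at face value when they occur. The stage payoff is thus $r-b+\Delta_a$ plus the change in the serving account's balance. For a discount factor $\delta$, this accounting is exact when $\delta$ is a survival probability and balances are collected on exit.

**Theorem 3 (Main Theorem).** *Let $0<D<\infty$. There is $\theta>0$ such that, for every $S\ge8F$, likelihood-ratio staking has the following properties.*

1. *It is secure. For every horizon and every $\delta\in(0,1)$, serving honestly and re-registering when needed is optimal after every history, among all strategies with any number of accounts.*
2. *An honest provider is ever ejected with probability at most $e^{-\theta S}$.*
3. *For every $T$,*
$$
D\,\mathbb EK_T\le p_T\ln(1+bT/S)+2 .
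$$

*Consequently, no $T$-secure public mechanism with the same $S$ and $b$, and with at least the same $p_T$, saves more than $(2+\ln(4/\gamma))/D$ in expected audit cost.*

*Proof.* **Incentives.** Refills do not change $W$, so

$$
W_t-W_{t-1}=g(z_t)+B_{t-1}(\ell_t-1).
$$

The factor $B_{t-1}$ cancels against the test probability. Given any past and action $a$, the expected change is therefore $m_a$. By Lemma 3, the conditional expected stage payoff is at most $r$, with equality under $\mathsf H$. This holds in every state of every account, and the expected absolute stage payoff is uniformly bounded. Summing up to a bounded stopping time proves security. Summing with discount weights from any history proves the rest of part 1.

**Drift under honest play.** Fix an active balance $B\ge F$, and write $\widetilde B=B\ell(1+\xi)$ with $\xi=g/(B\ell)$. Then $|\xi|\le G/(B\ell_-)\le1/2$. A test occurs with probability at most $\bar\kappa/B$, and $g$ has mean zero. Hence for $s>0$,

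$$
\big|\mathbb E[g\ell^{-s}]\big|=\big|\mathbb E[g(\ell^{-s}-1)]\big|\le G\bar\kappa\,\ell_-^{-s}/B .
$$

The last assertion of Lemma 3 gives $\mathbb E\ln\ell=D\bar k$. The definition of $\eta$ gives $\mathbb E\ell^{-1/2}=1-\eta/B$.

For $|\xi|\le1/2$ we have $\ln(1+\xi)\ge\xi-\xi^2$ and $(1+\xi)^{-1/2}\le1-\xi/2+\xi^2$. It follows that

$$
\mathbb E\ln\widetilde B\ge\ln B+D\bar k-C_1B^{-2},\tag{9}
$$

$$
\mathbb E\widetilde B^{-1/2}\le B^{-1/2}-\eta B^{-3/2}+C_1B^{-5/2}\le B^{-1/2}-\tfrac\eta2B^{-3/2}.\tag{10}
$$

**Audit cost.** Let $\Psi(B)=\ln B-\sqrt{F/B}$. The choice of $F$ gives $C_1B^{-2}\le\frac\eta2\sqrt F\,B^{-3/2}$. So (9) and (10) imply

$$
\mathbb E\Psi(\widetilde B)\ge\Psi(B)+D\bar k .
$$

A refill only increases $\Psi$. Summing, and using $F/B_0\le1/4$, we get

$$
D\,\mathbb EK_T\le\mathbb E\ln(B_{T\wedge\tau}/B_0)+\tfrac12.\tag{11}
$$

Ejection happens only at a refill, so $B_\tau=F\le B_0$ on $\{\tau<T\}$. Also $\mathbb EB_{T\wedge\tau}\le\mathbb EW_{T\wedge\tau}\le S+bT$. By Jensen's inequality conditional on $\{\tau\ge T\}$, the expectation in (11) is at most

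$$
p_T\ln\frac{2(S+bT)}{p_TS}\le p_TL+\ln2+\frac1e .
$$

This proves part 3.

**Ejection.** Consider the Markov chain $B_t$, ignoring ejection. By (10), $B_t^{-1/2}$ is a nonnegative supermartingale. Put $F_+=F(1+\ell_+)/2$.

From a state $B\ge F_+$, the maximal inequality bounds the probability of any future refill by $\sqrt{F/F_+}<1$. From a state $B\in[F,F_+)$, the triple $(z_+,j_+,y_+)$ occurs in the next round with probability at least

$$
q_0=\mu_{\mathsf H}(z_+)\,\kappa_{z_+,j_+}P_{z_+,j_+}(y_+)/F_+>0 .
$$

It takes the active balance to at least $\ell_+F-G\ge F_+$.

From every state, then, no further refill occurs with probability at least $q=q_0(1-\sqrt{F/F_+})$. By the strong Markov property, $n$ or more refills occur with probability at most $(1-q)^n$.

Under honest play $\widetilde B>0$, so each refill is less than $F$. Ejection requires refills totalling more than $S/2-2F\ge S/4$. Part 2 follows with $\theta=-\ln(1-q)/(4F)$. The final assertion follows from Theorem 1. ∎

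### 6.2 Uniqueness of the Optimal Update

Let $\Lambda_t=\prod_{s\le t}\ell_s$ be the likelihood ratio accumulated by whichever tests a mechanism runs.

**Theorem 4 (Proportional Updates Are Forced).** *Let $0<D<\infty$. Suppose a secure public mechanism satisfies $\sup_T\big(D\,\mathbb EK_T-p_T\ln(1+bT/S)\big)<\infty$. Under honest play, almost surely on $\{\tau=\infty\}$, we have $W_t\to\infty$, and $W_t/\Lambda_t$ converges to a finite positive limit. In particular,*

$$
W_t=(1+o(1))\,\ell_t\,W_{t-1}.
$$

*Proof.* By Lemma 1, $X_t=W_t+S$ along honest play, whatever the horizon. For horizon $T$, let

$$
d_t^T=\mathbf 1\{t<\sigma\}\big(D\bar k_t+\mathbb E_{\mathsf H}\Phi_{t+1}-\Phi_t\big)\ge0
$$

be the slack in (6). By (7) and the hypothesis, $\mathbb E\sum_td_t^T\le C'$ for some $C'$ independent of $T$.

Fix $t<\tau$ and let $T\to\infty$. Eventually $t<\sigma$. With $n=T-t$,

$$
\Phi_{t+1}-\Phi_t=-\ln\frac{X_{t+1}}{X_t}+\ln\frac{X_{t+1}+c(n-1)}{X_t+cn}.
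$$

The conditional expectation of the last term tends to zero. To see this, bound it below using $X_{t+1}\ge0$, and above using Jensen's inequality and (4). Fatou's lemma now gives

$$
\mathbb E\sum_{t<\tau}d_t\le C',\qquad d_t=D\bar k_t-\mathbb E_{\mathsf H}\ln(X_{t+1}/X_t).\tag{12}
$$

Put $\zeta_{t+1}=X_{t+1}/(X_t\ell_{t+1})$ and $\psi(x)=x-1-\ln x\ge0$. Lemma 2 gives $\mathbb E_{\mathsf H}\zeta_{t+1}\le1$, and (2) gives $\mathbb E_{\mathsf H}\ln\ell_{t+1}\le D\bar k_t$. Hence

$$
d_t\ge\mathbb E_{\mathsf H}[-\ln\zeta_{t+1}]\ge\mathbb E_{\mathsf H}\psi(\zeta_{t+1})\ge0.\tag{13}
$$

The process $N_t=X_{t\wedge\tau}/(X_0\Lambda_{t\wedge\tau})$ is a nonnegative supermartingale, so it has a finite limit. By (12) and (13), $\mathbb E\psi(N_t)\le\mathbb E[-\ln N_t]\le C'$. Since $\psi(x)\to\infty$ as $x\to0$, Fatou's lemma shows that the limit is positive almost surely.

It remains to show that $\Lambda_t\to\infty$ on $\{\tau=\infty\}$. The process $1/\Lambda_{t\wedge\tau}$ is a nonnegative supermartingale, so $\Lambda_t$ has a limit in $(0,\infty]$. Almost surely on the event that $\tau=\infty$ and this limit is finite, three things hold.

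- The sequence $X_t$ is bounded, because $N_t$ converges.
- We have $\ell_t=1$ eventually, because $\ell_t$ takes finitely many values. The conditional Borel–Cantelli lemma then gives $\mathbb E_{\mathsf H}|\ell_{t+1}-1|\to0$.
- We have $\mathbb E_{\mathsf H}\psi(\zeta_{t+1})\to0$, by (12) and (13). For every $\alpha>0$ there is $C_\alpha$ with $|x-1|\le\alpha+C_\alpha\psi(x)$ for all $x>0$. Hence $\mathbb E_{\mathsf H}|\zeta_{t+1}-1|\to0$.

Since $\ell_t$ is bounded, these facts and (4) imply $b=X_t\,\mathbb E_{\mathsf H}[\zeta_{t+1}\ell_{t+1}-1]\to0$. This is impossible, so the event is null. Thus $\Lambda_t$ and $X_t$ tend to infinity, and $W_t/X_t\to1$. ∎

### 6.3 Asymptotics and Restaking

The next three statements are proved in Appendix A. The first replaces the fixed horizon by the exit hazard used in [1].

**Corollary 1 (Patient Providers).** *Suppose the provider leaves independently with probability $1-\delta$ after each query, and let $L_\delta=\ln\big(1+\frac{b}{(1-\delta)S}\big)$. For $S\ge8F$, likelihood-ratio staking has expected lifetime audit cost at most $(L_\delta+2)/D$. Every secure public mechanism with $\mathbb P(\tau=\infty)\ge p$ has cost at least $pL_\delta/D-O(1)$.*

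Next suppose each query independently belongs to service $i$ with probability $\pi_i>0$, and that both sides see which service it is. Each of the finitely many services has its own technology, deferral $b_i$ and exponent $D_i(b_i)\in(0,\infty)$. Separate secure public accounts that each survive with probability at least $p$ cost at least $p\sum_iD_i(b_i)^{-1}\ln T-O(1)$ over $T$ queries, for fixed stakes, by Theorem 1.

**Corollary 2 (Restaking Shares the Audit Cost).** *A single account serving all these services, with $b=\sum_i\pi_ib_i$, has an exponent satisfying*

$$
\frac1{D(b)}\le\max_i\frac1{D_i(b_i)} .
$$

Finally, the optimal mechanism locks all deferred rewards and exposes them to large swings. Capping the active balance limits both effects.

**Proposition 2 (Bounded Exposure).** *Let $M\ge S\ge8F$. Modify the mechanism so that whenever $B_t>2M$, it releases $B_t-M$ to the provider. Part 1 of Theorem 3 still holds, and at most $3M$ is locked between rounds. An honest provider that stays for $\nu=T\wedge\tau$ rounds has*

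$$
D\,\mathbb EK_T\le p_T\ln(M/S)+O(1+T/M),\qquad \mathbb E(U-r\nu)^2=O(MT),
$$

$$
1-p_T\le e^{-\theta S}+(1+bT/M)\sqrt{F/M}.
$$

For fixed $S$ and known $T$, take $M=T/\sqrt{\ln T}$. The leading audit coefficient remains optimal, while locked capital and the root-mean-square payment error are both $o(T)$.

## 7 Evaluation

We evaluate the bound of Theorem 3 at $\Delta/r=0.25$, $S/r=120$ and $T=10^6$, values taken from the calibration in [1]. There is one substitute, one unit-cost test and no informative free signal. For illustration, the test fails an honest response with probability $0.01$ and a substituted response with probability $0.9$. The entries below are computed from (1) and Lemma 3.

| Deferred share $b/r$ | Factor on pass | Factor on fail | $\kappa/r$ | $D$ | Expected audits, at most |
|---|---|---|---|---|---|
| 1% | 1.037 | 0.219 | 0.343 | 0.0211 | 306 |
| 10% | 1.562 | 0.027 | 0.183 | 0.405 | 22 |

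The baseline audit rate $0.01$ in [1] uses $10^4$ audits over the same horizon. That design defers no reward, so Proposition 1 shows that some linear cost is unavoidable for it under this technology. A larger deferred share saves audits, but makes each audit more consequential for an honest provider.

The model also covers a simple form of collusion. Suppose re-execution is exact, but each test goes with probability $\chi<1$ to a verifier the provider controls, and the provider cannot predict when. Include that verifier's report in the action, and let $\mathsf H$ be honest execution with the report "pass". For $b<\Delta$, the exponent is $D=-\ln(1-(1-\chi)b/\Delta)$. Logarithmic auditing therefore survives any known corrupted fraction below one.

## 8 Conclusion

For finite audit technologies with $0<D<\infty$, the cost of exact repeated-game security under public auditing is, up to a constant, the cost of gathering $\ln(1+bT/S)$ units of evidence against a break-even deviation for each provider that is retained. Likelihood-ratio staking attains this cost against all provider strategies, and its update is asymptotically the only one that does so at every horizon.

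The results assume known outcome laws, risk neutrality and costless locked capital. The mechanism also assumes that a test resolves before the next query. Relaxing these assumptions remains open, as do the incentives of verifiers who bargain with the provider. We also do not determine the optimal coefficient for sealed mechanisms when every minimizer has $\sum_a u_a^*\ge1$.

## Appendix A: Remaining Proofs

*Proof of Corollary 1.* The exit time $T$ is geometric with mean $n=1/(1-\delta)$. The upper bound follows from Theorem 3 and Jensen's inequality.

For the lower bound, $\mathbb P(T\le xn)\le x$ for all $x>0$, so $\mathbb E\ln\min\{1,T/n\}\ge-1$. Also

$$
\ln(1+bT/S)\ge L_\delta+\ln\min\{1,T/n\}.
$$

Average Theorem 1 over $T$, using $p_T\ge p$. ∎

*Proof of Corollary 2.* In the combined technology, an action is a tuple with one action per service, and its saving is the $\pi$-weighted sum. The free signal includes the service label. A test applied to another service's query returns a constant.

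A vector $u\in\mathcal U(b)$ induces weights $u^i$ for each service, by summing over tuples with a given $i$-th entry. Each $u^i$ preserves that service's free-signal law and gives the same outcome laws there as $u$. Moreover, $\sum_i\pi_i\Delta_{u^i}=\sum_i\pi_ib_i$. Hence $\Delta_{u^i}\ge b_i$ for some $i$. Since $D_i$ is nondecreasing, the objective in (2) at $u$ is at least $D_i(b_i)$. ∎

*Proof of Proposition 2.* Released amounts still count in $W$, so the incentive argument is unchanged. The locked amount is at most $2M+S/2$.

Each release exceeds $M$, and $\mathbb EW_\nu\le S+bT$. So the expected number of releases by round $T$ is at most $1+bT/M$. Just before a release the active balance is $O(M)$, so each release lowers $\Psi$ by $O(1)$. Thus (11) holds with an extra term $O(1+T/M)$. The cost bound follows because $B_\nu\le2M$, and $B_\nu=F$ on $\{\tau<T\}$.

The process $W_{t\wedge\tau}-S-b(t\wedge\tau)$ is a martingale. Its increments have conditional second moment at most

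$$
2G^2+2B\bar\kappa\max(\ell-1)^2=O(M).
$$

Summing gives the bound on $\mathbb E(U-r\nu)^2$.

Ejection before the first release has probability at most $e^{-\theta S}$. After any release, (10) and the maximal inequality bound the probability of a refill before the next release by $\sqrt{F/M}$. Summing over releases proves the last bound. ∎

**Remark (The Extreme Exponents).** If $D=0$, the law $\widetilde{\mathbb E}$ built from $u^*$ equals the honest law. Then (4) in the first round gives $S+b\le S$, so no public mechanism is $T$-secure.

Suppose $D(b)=\infty$ and $\mathcal U(b)$ is empty. Farkas' lemma gives a function $g$, with honest mean zero, such that $\sum_z\mu_a(z)g(z)\le-\Delta_a$ for all $a$. For $S\ge\max|g|$, add $b+g(z)$ to the balance in each round, and eject when the balance falls below $\max|g|$. This mechanism is secure and runs no tests. An honest balance has bounded steps and positive drift, so ejection has probability $e^{-\Omega(S)}$ for large $S$.

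Suppose instead that $D(b)=\infty$ and $\mathcal U(b)$ is nonempty. Scaling shows that $D(b')<\infty$ for small $b'$. Let $\bar b\le b$ be the supremum of such $b'$. Then $D(b')\to\infty$ as $b'\uparrow\bar b$. Otherwise, the compactness argument of Section 3.4, applied to the pairs $(Q^u,\Delta_u)$, would give $D(\bar b)<\infty$, and scaling a minimizer slightly up would contradict the definition of $\bar b$. Running the mechanism with deferral $b'$, and paying $b-b'$ outright, therefore makes the coefficient of $\ln T$ arbitrarily small, given a stake above the corresponding threshold.
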